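# The most robust eigenstates in Gaussian Random Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the fidelity susceptibility of a single level of a Gaussian random matrix is known. We ask how small the susceptibility can be among all levels of one matrix. For the orthogonal and unitary ensembles we derive an exact finite-size formula for the joint distribution of several levels. We use it to prove that, for large matrices, the largest inverse susceptibilities, scaled by the squared local density of states, form a Poisson process with a Gumbel maximum. These robust levels do not lie in wide gaps. Their neighbors are distributed as they would be around two coinciding levels. Both limit laws hold for a Gaussian perturbation and for any fixed traceless perturbation whose norm is comparable to its root-mean-square eigenvalue.

---

The response of a quantum system to a change of a parameter can be read from its levels or from its eigenvectors. The first route leads to level curvatures, whose distributions in Gaussian random ensembles (GRE) were found in the nineties [1–3]. The second leads to the fidelity susceptibility $\chi$, which is used to detect quantum phase transitions [4] and the onset of chaos [5]. Sierant, Maksymov, Kuś and Zakrzewski [6] obtained its distribution at the center of the spectrum for the Gaussian orthogonal (GOE) and unitary (GUE) ensembles of any size (see also [7]). Their result has been extended to two parameters [8], to other bulk energies and to the spectral edge [9,10].

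All these distributions describe one level. They do not tell us how robust the most robust eigenstate of a given Hamiltonian is, or what the spectrum around it looks like. Extreme values have been studied for level spacings [11–13] and for eigenvector components [14,15], but we know of no such result for $\chi$. The difficulty is that all susceptibilities are built from the same strongly correlated spectrum. A sparse stretch of levels could conceivably make several states robust at once. We show that this does not happen, and that wide gaps are not the source of robustness.

Consider $H=H_0+\lambda H_1$, where $H_0$ and $H_1$ are independent $N\times N$ matrices from GOE ($\beta=1$) or GUE ($\beta=2$), with density proportional to $\exp(-\frac\beta4\mathrm{Tr}H_a^2)$. The semicircle density of levels is $p(E)/\pi$, where $p(E)^2=\max(N-E^2/4,0)$. In the eigenbasis of $H_0$ put

$$\chi_n=\sum_{m\neq n}\frac{|H_{1,nm}|^2}{(E_n-E_m)^2},\qquad t_n=\frac{p(E_n)^2}{\chi_n}.\tag{1}$$

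Robust states have large $t_n$. The factor $p^2$ puts different parts of the spectrum on an equal footing. At $E=0$ and $N\to\infty$ the results of [6] read

$$P^O(t)=\frac{1+t}{6}\,e^{-t/2},\qquad P^U(t)=\frac{\sqrt t}{3\sqrt\pi}\Big(\frac34+t+t^2\Big)e^{-t}.\tag{2}$$

Set $\kappa_1=2/3$, $\kappa_2=1/(3\sqrt\pi)$ and

$$y_n=\frac{E_n}{\sqrt N},\qquad u_n=\frac\beta2t_n-\ell_N,\qquad \ell_N=\ln N+\frac{3\beta-1}{2}\ln\ln N+\ln\kappa_\beta .\tag{3}$$

**Theorem 1.** *Let $\beta\in\{1,2\}$ and fix a real $u_0$. As $N\to\infty$, the points $(y_n,u_n)$ with $u_n>u_0$ converge in distribution to the Poisson process on $[-2,2]\times(u_0,\infty)$ with intensity*

$$d\mu=\frac{\sqrt{4-y^2}}{2\pi}\,e^{-u}\,dy\,du .\tag{4}$$

*In particular, for the maximum over the whole spectrum,*

$$\mathrm{Prob}\Big(\frac\beta2\max_nt_n-\ell_N\le u\Big)\to\exp(-e^{-u}).\tag{5}$$

The most robust state is thus less sensitive than a typical state of the same energy by a factor of order $\ln N$.

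The widest gaps in the bulk of GUE span of order $\sqrt{\ln N}$ mean spacings [11]. The squared denominators in (1) therefore suggest that such gaps produce the factor $\ln N$. To test this, let $\xi_n=\{p(E_n)(E_m-E_n)\}_{m\ne n}$ be the spectrum seen from level $n$. For comparison, take the bulk limit of the ensemble, that is, the $\mathrm{Sine}_\beta$ process with density $1/\pi$. Condition it to have exactly two points in $[-\delta,\delta]$, and delete these points. We show that the resulting law has a limit $\Xi_\beta$ as $\delta\to0$.

**Theorem 2.** *Let $\beta\in\{1,2\}$, let $I\subset(-2,2)$ be a compact interval, and let $F$ be a bounded, vaguely continuous function of a point configuration. For every real $u$, as $N\to\infty$,*

$$\Big\langle\sum_{n:\ y_n\in I,\ u_n>u}F(\xi_n)\Big\rangle\to\mu\big(I\times(u,\infty)\big)\,\langle F\rangle_{\Xi_\beta}.\tag{6}$$

*The two gaps adjacent to the level that maximizes $t_n$, in units of the local mean spacing, are bounded in probability.*

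An ordinary level at $E$ acts on the rest of the spectrum through the factor $\prod_m|E_m-E|^\beta$. Locally, a robust level acts through the square of this factor. Its charge is doubled, but no wide gap opens around it.

Neither theorem requires a random perturbation.

**Theorem 3.** *Theorems 1 and 2 remain true if $H_1$ is a deterministic real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with $\mathrm{Tr}H_1=0$, $\mathrm{Tr}H_1^2=N^2$ and $\|H_1\|=O(\sqrt N)$.*

The proofs, given in the Supplementary material, start from an exact formula for $k<N/2$ levels and Gaussian $H_1$. Label the chosen levels $E_1,\dots,E_k$. Let $\bar H$ be the restriction of $H_0$ to the remaining eigenvectors, and let $w_j$ be the part of the $j$-th column of $H_1$ in that subspace. With $X_j=(\bar H-E_j)^{-1}w_j$ and $G_{jl}=X_j^\dagger X_l$,

$$\chi_j=G_{jj}+\sum_{l\le k,\ l\ne j}\frac{|H_{1,jl}|^2}{(E_j-E_l)^2}.\tag{7}$$

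The numerators in (7) are independent of $(E,G)$. The density of $(E,G)$, summed over ordered choices of $k$ distinct levels, is

$$\rho_k(E,G)=c_{N,2k}\,\gamma_k\,\frac{|\Delta(E)|^\beta\det G^{\beta/2-1}}{\det(1+G^{-1})^{\beta(N-2k)/2}}\int dA\;e^{-\beta S/2}\Big\langle\prod_{j=1}^k\big[\phi(E_j)\det M_j\big]^{2\beta}\Big\rangle_{N-2k}.\tag{8}$$

Here $\Delta$ is the Vandermonde determinant and $A$ runs over self-adjoint $k\times k$ matrices. The average is over a GRE matrix $V$ of size $N-2k$ and an independent $(N-2k)\times k$ matrix $B$ of standard Gaussian entries. All matrices are real for $\beta=1$ and complex for $\beta=2$. With $\hat E=\mathrm{diag}(E_1,\dots,E_k)$,

$$\begin{aligned}
&\phi(z)=e^{-z^2/4}\det(V-z),\qquad \Sigma(z)=B^\dagger(V-z)^{-1}B,\\
&M_j=A-E_j-(1+G)^{-1/2}\,\Sigma(E_j)\,(1+G)^{-1/2},\\
&S=\tfrac12\mathrm{Tr}(A^2-\hat E^2)+\|AG^{1/2}-G^{1/2}\hat E\|_{\rm HS}^2 .
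\end{aligned}\tag{9}$$

The constants are given in (S1).

For $k=1$ and $E=0$, formula (8) is the representation of [6], which builds on the method of Fyodorov and Sommers [3]. Gram matrices play a similar role in the theory of the time-delay matrix [16]. Two features of (8) drive the proofs.

First, the powers of the determinants are even, for GOE as well as for GUE. The averages that arise are those which govern the smallest gaps [11,12], and they factorize for separated energies.

Second, $\det(1+G^{-1})\ge\prod_j(1+1/G_{jj})$. Hence two robust levels pay the exponential cost twice, even when they are neighbors.

To conclude, we have found the limit law of the smallest scaled fidelity susceptibilities in GOE and GUE, together with the mean local spectrum around the levels that attain them. Our proofs use the Gaussian form of $H_0$, and we claim neither a rate of convergence nor universality for other Hamiltonians. Formulas (5) and (6) provide a random matrix benchmark for deciding whether the most stable eigenstates of a chaotic system are more stable than chance alone would make them.

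## References

1. J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993).
2. F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994).
3. Y. V. Fyodorov and H.-J. Sommers, Z. Phys. B **99**, 123 (1995).
4. P. Zanardi and N. Paunković, Phys. Rev. E **74**, 031123 (2006).
5. M. Pandey, P. W. Claeys, D. K. Campbell, A. Polkovnikov, and D. Sels, Phys. Rev. X **10**, 041017 (2020).
6. P. Sierant, A. Maksymov, M. Kuś, and J. Zakrzewski, Phys. Rev. E **99**, 050102(R) (2019).
7. C. Poli, D. V. Savin, O. Legrand, and F. Mortessagne, Phys. Rev. E **80**, 046203 (2009).
8. A.-G. Penner, F. von Oppen, G. Zaránd, and M. R. Zirnbauer, Phys. Rev. Lett. **126**, 200604 (2021).
9. A. Altland, J. van der Heijden, T. Micklitz, M. Rozali, and J. Telles de Miranda, Phys. Rev. Lett. **135**, 121601 (2025).
10. J. Telles de Miranda and T. Micklitz, arXiv:2608.16847.
11. G. Ben Arous and P. Bourgade, Ann. Probab. **41**, 2648 (2013).
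12. R. Feng, G. Tian, and D. Wei, Geom. Funct. Anal. **29**, 1794 (2019).
13. R. Feng and D. Wei, arXiv:1807.02149.
14. M. Osman, arXiv:2609.11630.
15. Y. V. Fyodorov, M. Shcherbina, and T. Shcherbina, arXiv:2611.12858.
16. P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).
17. E. Strahov and Y. V. Fyodorov, Commun. Math. Phys. **241**, 343 (2003).
18. A. Borodin and E. Strahov, Commun. Pure Appl. Math. **59**, 161 (2006); M. Kieburg and T. Guhr, J. Phys. A **43**, 135204 (2010).
19. H. Kösters, Electron. Commun. Probab. **13**, 435 (2008).
20. R. Askey and S. Wainger, Amer. J. Math. **87**, 695 (1965).
21. L. Erdős, H.-T. Yau, and J. Yin, Adv. Math. **229**, 1435 (2012).
22. O. Kallenberg, *Random Measures* (Akademie-Verlag, 1983).
23. J. Ramírez, B. Rider, and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).
24. B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).
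25. I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

---

## Supplementary material to "The most robust eigenstates in Gaussian Random Ensembles"

Throughout, $k$ is fixed and $C$ denotes constants independent of $N$. An energy is in the *bulk* if $E/\sqrt N$ lies in a fixed compact subset of $(-2,2)$. We write $p_j=p(E_j)$ and $L=N^\eta$, with a fixed $0<\eta\le1/80$. Energies are *separated* if $|E_j-E_l|\ge L/\sqrt N$ for all $j\ne l$.

The notation $X\prec Y$ means that, for every $\epsilon>0$, the probability of $|X|>N^\epsilon Y$ decays faster than any power of $N$. Such events can be discarded when counting $k$-tuples of levels, since there are at most $N^k$ tuples. The matrix $H_1$ is Gaussian until the last subsection.

### A. Derivation of formula (8)

The measures $dA$ and $dG$ are Lebesgue measures on the independent real components. The constants are

$$c_{N,q}=\prod_{m=N-q+1}^N\frac{\Gamma(\beta/2)\,(\beta/2)^{(1+\beta(m-1))/2}}{\sqrt{2\pi}\;\Gamma(\beta m/2)},\qquad \gamma_k=\Big[\frac{(\beta/2)^{\beta/2}}{\Gamma(\beta/2)}\Big]^k\Big(\frac\beta{2\pi}\Big)^{\beta k(k-1)/2}.\tag{S1}$$

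By the joint density of eigenvalues, a sum over ordered $k$-tuples of levels equals an integral over $E$ and an average over a GRE matrix $\bar H$ of size $N-k$, with the weight

$$c_{N,k}\,|\Delta(E)|^\beta e^{-\beta\,\mathrm{Tr}\hat E^2/4}\prod_j|\det(\bar H-E_j)|^\beta .$$

The $w_j$ are independent standard Gaussian vectors. The substitution $w_j=(\bar H-E_j)X_j$ turns their law into

$$(\beta/2\pi)^{\beta k(N-k)/2}\prod_j|\det(\bar H-E_j)|^\beta\; e^{-\frac\beta2\|\bar HX-X\hat E\|^2_{\rm HS}}\,dX .$$

By invariance, the average over $\bar H$ depends on $X=(X_1,\dots,X_k)$ only through $G$. We may therefore take $X=\binom{G^{1/2}}{0}$ and replace $dX$ by the Wishart volume element

$$\frac{\pi^{\beta k(N-k)/2-\beta k(k-1)/4}}{\prod_{j=0}^{k-1}\Gamma(\beta(N-k-j)/2)}\,\det G^{\beta(N-2k+1)/2-1}\,dG .$$

Write $\bar H=\begin{pmatrix}A&B_0^\dagger\\B_0&V\end{pmatrix}$. Then

$$\|\bar HX-X\hat E\|_{\rm HS}^2=\|AG^{1/2}-G^{1/2}\hat E\|^2_{\rm HS}+\mathrm{Tr}\,B_0GB_0^\dagger .$$

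The substitution $B_0=B(1+G)^{-1/2}$ makes $B$ standard Gaussian and produces the factor $\det(1+G)^{-\beta(N-2k)/2}$. The block determinant formula gives $\det(\bar H-E_j)=\det(V-E_j)\det M_j$. Finally, $A$ has the density $(\beta/4\pi)^{k/2}(\beta/2\pi)^{\beta k(k-1)/4}e^{-\beta\mathrm{Tr}A^2/4}$. Multiplying these factors gives (8).

Any function of the spectrum of $\bar H$, or of $X^\dagger\bar HX=G^{1/2}AG^{1/2}$, can be carried through this calculation.

### B. The generating function

Let $\varphi_m$ be the orthonormal Hermite functions with Gaussian factor $e^{-x^2/4}$, and let

$$K(x,x')=\sum_{m<N}\varphi_m(x)\varphi_m(x')=\frac{\varphi_N(x)\varphi_N'(x')-\varphi_N'(x)\varphi_N(x')}{x-x'}-\frac12\varphi_N(x)\varphi_N(x').$$

For even $q$ we use the known identities [17,18]

$$\begin{aligned}
\beta=2:&\quad c_{N,q}\Big\langle\prod_{i=1}^q\phi(x_i)\phi(x_i')\Big\rangle_{N-q}=\frac{\det[K(x_i,x_j')]}{\Delta(x)\Delta(x')},\\
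\beta=1:&\quad c_{N,q}\Big\langle\prod_{i=1}^q\phi(x_i)\Big\rangle_{N-q}=\frac{\mathrm{Pf}[D(x_i,x_j)]}{\Delta(x)},\qquad D=\frac14\Big(\partial_x-\partial_{x'}+\frac{x-x'}2\Big)K .
\end{aligned}\tag{S2}$$

Here $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The kernel $D$ is fixed by the case $q=2$. Its stated form follows from Mehler's formula and the GOE generating function [19]

$$\sum_m\frac{z^m}{m!}\langle\det(V-x)\det(V-x')\rangle_m=\frac{\exp\big[\big(2xx'z-(x^2+x'^2)z^2\big)/(2-2z^2)\big]}{(1-z)^{5/2}(1+z)^{1/2}} .$$

For an energy $E$ with $p=p(E)\ge N^{1/6}$ put $f(\zeta)=\phi(E+\zeta/p)$ and $\|f\|=\max_{|\zeta|\le1}|f(\zeta)|$. We write $f_j$ when $E=E_j$.

*Upper bounds.* For real $x$ one has $|\varphi_N(x)|\le C(|N-x^2/4|+N^{1/3})^{-1/4}$ [20]. In the equation $\varphi_N''=-(N+\frac12-x^2/4)\varphi_N$ the coefficient is $O(p^2)$ on each complex disc $|x-E|\le R/p$ with $R$ fixed, because $p^3\ge\sqrt N$. Gronwall's inequality then gives $\varphi_N=O(p^{-1/2})$ and $\varphi_N'=O(p^{1/2})$ on such discs. Thus $K=O(p)$ and $D=O(p^2)$ there.

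Place the arguments in (S2) on circles around $E$ whose radii are distinct multiples of $1/p$. This bounds the denominators from below, and the maximum principle extends the resulting estimate to the interior. Since $|\phi(z)|^2=\phi(z)\phi(\bar z)$, and a power of $\|f\|$ is bounded by a constant times the mean of that power of $|f|$ on a larger circle,

$$c_{N,q}\langle\|f\|^{\beta q}\rangle_{N-q}\le Cp^{\,q+\beta q(q-1)/2}.\tag{S3}$$

*Factorization.* In the bulk, $p^{-1}K(E+\zeta/p,E+\zeta'/p)$ tends to the sine kernel $\mathcal S(\zeta-\zeta')$, where $\mathcal S(x)=\sin x/\pi x$, uniformly in $E$. By Vitali's theorem the convergence is locally uniform in complex $\zeta,\zeta'$. If instead the two arguments lie near separated bulk energies, the bounds on $\varphi_N$ give $K=O(\sqrt N/L)$ and $D=O(N/L)$.

The matrices in (S2) with $q=2k$ are therefore asymptotically block diagonal. The Vandermonde factors between different blocks give $\Delta(E)^{4\beta}(1+O(1/L))$. Hence, uniformly over separated bulk energies,

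$$c_{N,2k}\,\Delta(E)^{4\beta}\Big\langle\prod_{j=1}^k\prod_{i=1}^{2\beta}f_j(\zeta_{ji})\Big\rangle_{N-2k}=\prod_jp_j^{2+\beta}\,\Big[\prod_j\Psi(\zeta_{j1},\dots,\zeta_{j,2\beta})+o(1)\Big],\tag{S4}$$

where

$$\Psi=\frac{\mathcal S'(\zeta_1-\zeta_2)}{2(\zeta_2-\zeta_1)}\quad(\beta=1),\qquad \Psi=\frac{\det[\mathcal S(\zeta_i-\zeta_{2+j})]_{i,j=1,2}}{(\zeta_2-\zeta_1)(\zeta_4-\zeta_3)}\quad(\beta=2).$$

Formula (S4) holds first on circles of distinct radii, and then on all compact sets by the maximum principle. It may thus be differentiated. It also implies

$$c_{N,2k}\,\Delta(E)^{4\beta}\Big\langle\prod_j\|f_j\|^{2\beta}\Big\rangle\le C\prod_jp_j^{2+\beta}.\tag{S5}$$

*Diagonal elements of $\Sigma$.* Put $Q_j=(\Sigma_{jj}(E_j)+E_j/2)/p_j$. Given $V$, the $Q_j$ are independent, and the $r$-th cumulant of $Q_j$ is

$$-(2/\beta)^{r-1}\big[(\ln f_j)^{(r)}(0)+\delta_{r2}/(2p_j^2)\big].$$

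For $r\le2\beta$, the quantity $f_j(0)^{2\beta}\langle Q_j^r\rangle_B$ is therefore a homogeneous polynomial of degree $2\beta$ in $f_j(0),f_j'(0),\dots$. Its coefficients are fixed numbers up to $O(p_j^{-2})$. By (S4) there are constants $m_r$, independent of $k$ and of the energies, such that for $r_j\le2\beta$

$$c_{N,2k}\,\Delta(E)^{4\beta}\Big\langle\prod_jf_j(0)^{2\beta}Q_j^{r_j}\Big\rangle=\prod_jp_j^{2+\beta}\,\Big[\prod_jm_{r_j}+o(1)\Big].\tag{S6}$$

Here $m_0=\Psi(0)$ equals $1/(6\pi)$ for GOE and $1/(3\pi^2)$ for GUE.

To find $m_{2\beta}$ we compare moments of determinants of consecutive sizes, as in [6]. At $E=0$ a GRE matrix of size $N-1$ has determinant $f(0)(a-\sqrt NQ)$, where $a$ is its corner entry. By (S6), the moment of order $2\beta$ of this determinant equals both

$$N^\beta p^{2+\beta}\,\frac{m_{2\beta}+o(1)}{c_{N,2}}\qquad\text{and}\qquad p^{2+\beta}\,\frac{m_0+o(1)}{c_{N+1,2}}.$$

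Since $c_{N,2}/c_{N+1,2}\sim N^\beta$, we get $m_{2\beta}=m_0$.

*Minors of $\Sigma$.* The local semicircle law [21] implies, for a GRE matrix of size $N-O(1)$,

$$\sup_{|E|\le2\sqrt N}\big|\mathrm{Tr}(V-E-iN^{-1/2})^{-1}\big|\prec\sqrt N.\tag{S7}$$

Consequently, intervals of length $N^{-1/2}$ contain $\prec1$ levels, and the Hilbert–Schmidt norm of the resolvent in (S7) is $\prec\sqrt N$. Its matrix elements between standard Gaussian vectors independent of $V$ are then also $\prec\sqrt N$. In particular,

$$\Lambda_j:=1+N^{-1/2}\|\Sigma(E_j+iN^{-1/2})\|\prec1 .$$

On the circle $z=E_j+N^{-1/2}e^{i\alpha}$, the spectral decomposition of $\Sigma$ gives $\|\Sigma(z)\|\le C\sqrt N\Lambda_j/|\sin\alpha|$. By the Cauchy–Binet formula, the product of $\phi(z)$ with any minor of $\Sigma(z)$ is entire. The logarithm of its modulus is subharmonic and $\ln|\sin\alpha|$ is integrable. Hence, for every $r\times r$ minor,

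$$|f_j(0)|\;|\mathrm{minor}\,\Sigma(E_j)|\le C(\sqrt N\Lambda_j)^r\,\|f_j\|.\tag{S8}$$

When bounding $c_{N,2k}\langle\prod_j\|f_j\|^{2\beta}\Lambda_j^C\rangle$ in the bulk, we may replace $\Lambda_j$ by $N^\epsilon$. The error is smaller than any power of $N$. This follows from Hölder's inequality, the bound $\Lambda_j\le1+\|B\|^2$, the estimate (S3) for larger $q$ with $N$ shifted accordingly, and $c_{N,q}=(N!)^{-\beta q/2}N^{O(1)}$.

### C. Separated levels

Let $\mathcal B$ be a finite union of rectangles with compact closure in $(-2,2)\times\mathbb R$. Let $Z_k$ count the ordered $k$-tuples of separated levels with all $(y_n,u_n)\in\mathcal B$. We prove

$$\langle Z_k\rangle\to\mu(\mathcal B)^k.\tag{S9}$$

The sum in (7) is $\prec N/L^2$, while $\chi_j$ is of order $N/\ln N$. Replacing $t_j$ by $\tilde t_j=p_j^2/G_{jj}$ thus changes $u_j$ by $o(1)$. The boundary of $\mathcal B$ has zero measure, so it suffices to find the density of $(E_j,\tilde t_j)_{j\le k}$ for $\beta\tilde t_j/2=\ell_N+O(1)$.

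Introduce the matrix $Y_{jl}=X_j^\dagger w_l$, that is, $Y=G^{1/2}AG^{1/2}-G\hat E$. Its diagonal is real, and

$$Y_{jl}-\overline{Y_{lj}}=(E_j-E_l)\,G_{jl}.\tag{S10}$$

At fixed $G_{11},\dots,G_{kk}$, we use $Y$ in place of $A$ and the off-diagonal part of $G$. The Jacobian is

$$|\Delta(E)|^\beta\,dA\,dG_{\rm off}=\det G^{-1-\beta(k-1)/2}\,dY.$$

Since $G^{-1/2}AG^{1/2}=\hat E+G^{-1}Y$, we have, with $U=(1+G^{-1})^{-1/2}$,

$$\begin{aligned}
&S=\mathrm{Tr}\,Y^\dagger G^{-1}Y+\mathrm{Tr}\,\hat EG^{-1}Y+\tfrac12\mathrm{Tr}(G^{-1}Y)^2,\\
&\det M_j=\det(\hat E-E_j+\Omega_j),\qquad \Omega_j=G^{-1}\big(Y-U\Sigma(E_j)U\big).
\end{aligned}\tag{S11}$$

We first restrict the range of $Y$, arguing in the original ensemble. For $l\ne j$, given $H_0$ and $w_j$, the entry $Y_{jl}$ is Gaussian with variance $G_{jj}\le N$. For the diagonal entries, (S7) gives

$$|Y_{jj}|\le N^{-1/2}G_{jj}+|w_j^\dagger(\bar H-E_j-iN^{-1/2})^{-1}w_j|\prec\sqrt N .$$

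So we may assume $|Y_{jl}|\le N^{1/2+\epsilon}$ for all $j,l$, where $\epsilon$ is as small as we wish compared with $\eta$.

On this domain (S10) shows that $G$ is positive and that $G^{-1}=\mathrm{diag}(1/G_{jj})+O(N^{2\epsilon-1}/L)$. Therefore $\det G\sim\prod_jG_{jj}$. Completing the square in (S11) gives

$$(N-2k)\ln\det(1+G^{-1})+S=\sum_j\tilde t_j+\sum_{j,l}\frac{|Y_{jl}+\delta_{jl}E_j/2|^2}{G_{jj}}+o(1).\tag{S12}$$

Next expand $\det M_j$ in principal minors of $\Omega_j$:

$$\frac{\det M_j}{\prod_{l\ne j}(E_l-E_j)}=\sum_{J\ni j}\frac{\det(\Omega_j)_{JJ}}{\prod_{l\in J\setminus\{j\}}(E_l-E_j)} .$$

By (S8), the product of $f_j(0)$ with an $r\times r$ minor of $\Omega_j$ is at most $C(N^{2\epsilon-1/2}\Lambda_j)^r\|f_j\|$ in modulus. The corresponding denominator is at least $(L/\sqrt N)^{r-1}$. In the term $J=\{j\}$ we replace $G^{-1}$ by $\mathrm{diag}(1/G_{ll})$ and $U$ by $1$. With $s_j=(Y_{jj}+E_j/2)/p_j$, this gives

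$$f_j(0)\det M_j=\frac{p_j}{G_{jj}}\prod_{l\ne j}(E_l-E_j)\;\Big[f_j(0)(s_j-Q_j)+O\big(N^{C\epsilon}L^{-1}\Lambda_j^k\|f_j\|\big)\Big].\tag{S13}$$

The first term in the bracket is $O(N^\epsilon\Lambda_j\|f_j\|)$.

Insert (S12) and (S13) into (8). The energy differences combine to $\Delta(E)^{4\beta}$. By (S5), the error terms contribute a relative $O(N^{C\epsilon}/L)=o(1)$. The main term is evaluated by (S6). Under the Gaussian weight (S12), $s_j$ has mean zero and variance $1/(\beta\tilde t_j)\to0$, so only $m_{2\beta}=m_0$ survives.

The integral over $Y$ gives $\prod_j(2\pi G_{jj}/\beta)^{(1+\beta(k-1))/2}$. The density of $(E_j,G_{jj})_{j\le k}$ is thus, uniformly,

$$(1+o(1))\prod_j\gamma_1\sqrt{2\pi/\beta}\;m_0\,p_j^{2+3\beta}\,G_{jj}^{-3(1+\beta)/2}\,e^{-\beta\tilde t_j/2}.$$

In the variables $v_j=\beta\tilde t_j/2$ this becomes

$$(1+o(1))\prod_j\frac{p_j}{\pi}\,\kappa_\beta\,v_j^{(3\beta-1)/2}e^{-v_j}\,dE_j\,dv_j .\tag{S14}$$

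Setting $v_j=\ell_N+u_j$ gives $(1+o(1))\prod_jd\mu(y_j,u_j)$, which proves (S9).

### D. Close pairs and the one-level tail

*Close pairs.* Let $T=(2/\beta)\ln N$. Let $Z_{\rm cl}$ count the pairs of bulk levels with $|E_1-E_2|<L/\sqrt N$ and $G_{jj}\le p_j^2/T$ for $j=1,2$. We prove

$$\langle Z_{\rm cl}\rangle\le CN^{-1/2}.\tag{S15}$$

Use (8) with $k=2$ in the eigenbasis of $G$. Let $g_1,g_2$ be the eigenvalues of $G$, and let $e_{ab}$ be the entries of $\hat E$ in this basis. With $\alpha_a=A_{aa}-e_{aa}$,

$$S=\sum_a\big[e_{aa}\alpha_a+(g_a+\tfrac12)\alpha_a^2\big]+|A_{12}|^2-|e_{12}|^2+|\sqrt{g_2}A_{12}-\sqrt{g_1}e_{12}|^2+|\sqrt{g_1}A_{12}-\sqrt{g_2}e_{12}|^2 .$$

Here $e_{aa}$ lies between $E_1$ and $E_2$, and $|e_{12}|\le L/\sqrt N\le1$. The inequality $1/(g+\frac12)\le\ln(1+1/g)$ gives

$$(N-4)\ln\det(1+G^{-1})+\min_AS\ \ge\ P\ln\det(1+G^{-1})-1,\qquad P=\min_jp_j^2-4 .$$

Convexity of $\ln(1+1/g)$ gives $\det(1+G^{-1})\ge\prod_j(1+T/p_j^2)$. Since $P=p_j^2+O(L)$, it follows that $\det(1+G^{-1})^{-\beta P/2}\le CN^{-2}$.

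Put $\vartheta=N\|G^{-1}\|\ge1$. Apply the last bound to $7/8$ of the exponent and Bernoulli's inequality to the rest. For every fixed $q$ this gives

$$\det(1+G^{-1})^{-\beta P/2}\le C_qN^{-7/4}\vartheta^{-q}.$$

Under the normalized Gaussian weight $e^{-\beta S/2}dA$, the matrices $A-E_j$ are $O(L\vartheta/\sqrt N)$ in every moment. By (S8),

$$|f_j(0)\det M_j|\le C\|f_j\|\big(\|A-E_j\|+\vartheta\Lambda_j/\sqrt N\big)^2,$$

and we may replace $\Lambda_j$ by $L$. Up to constants and powers of $\vartheta$, the remaining factors in (8) are bounded as follows:

- $c_{N,4}$ times the average is at most $N^{2+3\beta}(L/\sqrt N)^{8\beta}$, by the Cauchy–Schwarz inequality and (S3) with $q=4$.
- The Gaussian integral over $A$ gives $N^{-(2+\beta)/2}$.
- $|\Delta|^\beta\det G^{\beta/2-1}$ is at most $L^\beta N^{\beta/2-2}$.
- The range of $G$ has volume at most $N^{2+\beta}$, and that of $(E_1,E_2)$ has area at most $L$.

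The product of these factors is $L^{9\beta+1}N$. The powers of $\vartheta$ are absorbed by $\vartheta^{-q}$. Hence $\langle Z_{\rm cl}\rangle\le CL^{19}N^{-3/4}$, which implies (S15).

*One level.* For $k=1$ we have $G=\chi$ and $S=E\alpha+(\chi+\frac12)\alpha^2$, where $\alpha=A-E$. Thus $\min S=-E^2/(4\chi+2)$. Under the Gaussian weight,

$$\alpha=-\frac{E}{2\chi+1}+\sqrt{\frac{2}{\beta(2\chi+1)}}\;g,\qquad M_1=\alpha+\frac{E/2-pQ}{1+\chi},\tag{S16}$$

where $g$ is a real standard Gaussian variable. For $t=p^2/\chi\ge1$ this gives

$$|M_1|\le C\,\frac tp\Big(|g|+|Q|+\frac{t\sqrt N}{p^3}\Big).$$

Let $p\ge N^{1/6}$. The cumulant formula of Sec. B, Cauchy's estimates and (S3) give $c_{N,2}\langle f(0)^{2\beta}(1+Q^{2\beta})\rangle\le Cp^{2+\beta}$. Using $1/(\chi+\frac12)\le\ln(1+1/\chi)$ again, we find that the density of $(E,t)$ is at most

$$Cp\,t^{(3\beta-1)/2}\Big(1+\frac{t\sqrt N}{p^3}\Big)^{2\beta}\Big(1+\frac t{p^2}\Big)^{-\beta(p^2-2)/2}.$$

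Integrate over $t>2(\ell_N+u)/\beta$, noting that $\ln^2N=o(p^2)$. For fixed $u$ and large $N$, the density of levels with $u_n>u$ is at most

$$C\,\frac pN\,e^{-u}\Big(1+\frac{\sqrt N\ln N}{p^3}\Big)^{2\beta},\qquad p\ge N^{1/6},\tag{S17}$$

with $C$ independent of $u$.

### E. Proof of Theorem 1

Let $Z$ count the points $(y_n,u_n)$ in $\mathcal B$, and let $Z_*$ be the largest size of a separated subset of them. The $j$-th falling factorial of $Z_*$ is at most $Z_j$, so (S9) bounds all moments of $Z_*$. By (S7), an interval of length $2L/\sqrt N$ contains $\prec L$ levels. Hence $\langle Z^{2k}\rangle\le CL^{4k}$.

For large $N$, the product $Z(Z-1)\cdots(Z-k+1)$ equals $Z_k$ unless $Z_{\rm cl}\ge1$. By (S15) and the Cauchy–Schwarz inequality, their means differ by at most $CL^{2k}N^{-1/4}$. This tends to zero if we choose $\eta<1/(8k)$.

All factorial moments of $Z$ thus converge to those of a Poisson variable with mean $\mu(\mathcal B)$. By Kallenberg's criterion [22], convergence of the means and void probabilities for all such $\mathcal B$ gives the Poisson limit on compact subsets of $(-2,2)\times\mathbb R$.

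It remains to exclude escape to $u=\infty$ and to the spectral edges. The last factor in (S17) is bounded unless $p^3\le\sqrt N\ln N$, and that region contributes only $O(N^{-1}\ln^CN)$. Among levels with $p\ge N^{1/6}$, the mean number with $u_n>u$ is therefore at most $Ce^{-u}+o(1)$. The mean number of those that also satisfy $p\le\delta\sqrt N$ is at most $C\delta^3e^{-u}+o(1)$.

Levels with $0<p<N^{1/6}$ lie within $2N^{-1/6}$ of an edge. On this scale the outermost levels converge jointly to the Airy$_\beta$ points [23]. So the number of these levels is bounded in probability, and their gaps are $O(N^{-1/6})$ in probability. Keeping one term of the sum (1) shows that $t_n\le N^{1/3}/\chi_n$ is bounded in probability for these levels. They do not reach the threshold of order $\ln N$. Levels with $p=0$ have $t_n=0$. ∎

### F. Proof of Theorem 2

Fix $E=2\sqrt N\cos\theta$ with $0<\theta<\pi$, and measure all levels by $\zeta=p(z-E)$.

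*Two coinciding levels.* We first show that a GRE of size $m=N-O(1)$, reweighted by $f(0)^{2\beta}$, converges locally to $\Xi_\beta$.

Condition a GRE of size $m+2$ to have exactly two levels in $[-\delta,\delta]$, with $\delta\le\frac12$. The other levels then follow the ensemble of size $m$, reweighted by

$$\mathbf 1\{f\ne0\text{ on }[-\delta,\delta]\}\int_{[-\delta,\delta]^2}|\zeta_1-\zeta_2|^\beta\,|f(\zeta_1)f(\zeta_2)|^\beta\,d\zeta_1d\zeta_2 .$$

On this interval $|f(\zeta)-f(0)|\le C\delta\|f\|$. In particular, $|f(0)|\le C\delta\|f\|$ when the indicator vanishes. By (S3) and (S4), $\langle\|f\|^{2\beta}\rangle\le C\langle f(0)^{2\beta}\rangle$. The two reweighted laws therefore differ by at most $C\delta$ in total variation. The same estimates show that, for small fixed $\delta$, the probability of the conditioning event stays bounded away from zero.

The unconditioned levels converge to $\mathrm{Sine}_\beta$ at every bulk energy [24]. So the conditioned law converges to the conditioned sine process $\Xi_{\beta,\delta}$ described in the main text. Total variation distance is lower semicontinuous, so $\Xi_{\beta,\delta}$ and $\Xi_{\beta,\delta'}$ differ by at most $C(\delta+\delta')$. Thus $\Xi_\beta$ exists as a limit in total variation, and the claim follows. Like each $\Xi_{\beta,\delta}$, it almost surely has points on both sides of the origin and none at the origin.

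*A robust level.* Let $\theta/\pi$ be irrational, and condition on a level at $E$ with a given $t$ of order $\ln N$. By Sec. A, the other levels are the eigenvalues of

$$\bar H=\begin{pmatrix}E+\alpha&\sigma b^\dagger\\ \sigma b&V\end{pmatrix},\qquad\sigma^2=\frac1{1+\chi}.$$

The law of $(\alpha,b,V)$ is a product law reweighted by $\det(\bar H-E)^{2\beta}$. Under the product law, $\alpha$ is given by (S16), $b$ is standard Gaussian and $V$ is a GRE matrix.

Rotate $b$ to the first coordinate axis and start the Householder tridiagonalization of $V$ [25]. Under the product law this gives nested GRE matrices $V=V_0,V_1,\dots,V_r$ of sizes $N-2-i$. The polynomials $d_i(z)=(-\sqrt N)^i\det(V_i-z)$ satisfy

$$\frac{\det(\bar H-z)}{\sigma^2\sqrt N}=\frac{E+\alpha-z}{\sigma^2\sqrt N}\,d_0+\frac{|b|^2}N\,d_1,\qquad d_i=\frac{z-a_i}{\sqrt N}\,d_{i+1}-\frac{b_i^2}{N}\,d_{i+2}\quad(i\le r-2).$$

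Here $a_i$ is Gaussian with variance $2/\beta$, and $b_i$ is the length of a standard Gaussian vector of dimension $N-3-i$. The four coefficients are independent of $V_{r-1}$. They converge, in all moments and locally uniformly in $\zeta$, to $-\cos\theta$, $1$, $2\cos\theta$ and $-1$.

Every solution of the limiting recursion satisfies

$$d_1-\cos\theta\,d_0=\cos((r-1)\theta)\,d_r-\cos(r\theta)\,d_{r-1}.$$

For fixed $r$ we therefore have

$$\frac{\det(\bar H-z)}{\sigma^2\sqrt N}=F_1(\zeta)\,d_r(z)-F_2(\zeta)\,d_{r-1}(z),\tag{S18}$$

where $F_1\to\cos((r-1)\theta)$ and $F_2\to\cos(r\theta)$ in the same sense. Both are independent of $V_{r-1}$. Given a small $\varepsilon>0$, irrationality lets us choose $r$ with $|\cos r\theta|\le\varepsilon$. Then $|\cos((r-1)\theta)|\ge\frac12\sin\theta$. From here on we let $N\to\infty$ first and $\varepsilon\to0$ afterwards.

By (S4) and $c_{N,2}/c_{N+1,2}\sim N^\beta$, the moments $\langle d_{r-1}(E)^{2\beta}\rangle$ and $\langle d_r(E)^{2\beta}\rangle$ are asymptotically equal. Hence (S18) allows us to replace the weight $\det(\bar H-E)^{2\beta}$ by $d_r(E)^{2\beta}$, at a cost $O(\varepsilon)+o(1)$ in total variation. Under the new weight, the levels of $V_r$ converge locally to $\Xi_\beta$, and $F_1,F_2$ keep their laws. It remains to compare the levels of $\bar H$ with those of $V_r$.

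The ratio $h(\zeta)=d_{r-1}/d_r$ maps the upper half-plane to itself. If $\zeta_m$ are the levels of $V_r$, then

$$|h(i)|\le\frac{|d_{r-1}(E+i/p)|}{|d_r(E)|},\qquad\sum_m\frac1{1+\zeta_m^2}\le2\ln\frac{|d_r(E+i/p)|}{|d_r(E)|}.$$

By (S4), the moments of order $2\beta$ of both ratios, under the new weight, have finite limits independent of $r$. So both left-hand sides are bounded in probability. The same then holds for $h$ on compact subsets of the upper half-plane.

On such sets, $F_1-F_2h$ differs from the constant $\cos((r-1)\theta)$ by an amount that tends to zero in probability. Taking logarithmic derivatives in (S18) shows that the sums $\sum_m\mathrm{Im}\,(\zeta_m-\zeta)^{-1}$ for $\bar H$ and for $V_r$ differ by a vanishing amount. Linear combinations of these Poisson kernels approximate any continuous compactly supported function in the norm $\sup_x(1+x^2)|\cdot|$. The two point processes therefore have the same limit $\Xi_\beta$.

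This proves convergence of the conditional law of $\xi_n$ for almost every $y$ and every $u$. Integrating with the help of (S14) for $k=1$ and (S17) gives (6).

Finally, by Theorem 1 the maximizing level has $y_n\in I$ and $u_n>u$ with probability as close to one as we wish, for suitable $I$ and $u$. By (6), the mean number of such levels with no neighbor in $(0,s)$ is asymptotically at most $e^{-u}\,\Xi_\beta\{\text{no point in }(0,s)\}$. This tends to zero as $s\to\infty$. The same argument applies to $(-s,0)$. ∎

### G. Proof of Theorem 3

The eigenvectors $\psi_j$ of $H_0$ are Haar distributed and independent of its spectrum. Concentration of the Haar measure and the assumptions on $H_1$ give

$$\psi_j^\dagger H_1\psi_l\prec1,\qquad\psi_j^\dagger H_1^2\psi_l-N\delta_{jl}\prec\sqrt N .$$

For any $k$ chosen levels, the matrix $w=(w_1,\dots,w_k)$ thus satisfies $\|w^\dagger w/N-1\|\prec N^{-1/2}$. Its polar factor is uniformly distributed and independent of $w^\dagger w$. We can therefore couple $w$ to a standard Gaussian matrix $w'$ with the same polar factor, independently of the spectrum, so that

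$$w=w'R,\qquad\|R-1\|\prec N^{-1/2}.$$

For $k=1$ this multiplies $\chi$ by a factor $1+O(N^{\epsilon-1/2})$. All the one-level statements carry over: formula (6), the consequences of (S17), and the bound for the outermost levels.

For larger $k$, call a level *isolated* if no other level lies within $N^{-3/4}$ of it. Since $\Xi_\beta$ has no point at the origin, (6) shows that the mean number of non-isolated levels in $\mathcal B$ tends to zero in both models. In the Gaussian model $Z$ has bounded moments, so (S9) remains true when only isolated levels are counted.

For an isolated level, (S7) gives $\mathrm{Tr}(\bar H-E_j)^{-2}\prec N^{3/2}$. The coupling then changes $X_j$ by a vector of length $\prec N^{1/4}$. The relevant thresholds for $|X_j|$ are of order $\sqrt{N/\ln N}$, so the corresponding thresholds for $\tilde t_j$ move by $o(1)$. The numerators in (7) are still $\prec1$.

Thus (S9) and (S15) hold for isolated levels with the fixed $H_1$. The argument of Sec. E gives their Poisson limit. Non-isolated levels are absent from $\mathcal B$ with probability tending to one, so Theorem 1 follows. The statement about the adjacent gaps follows from Theorem 1 and (6) as before. ∎
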